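\documentclass[12pt,reqno,oneside]{amsart}
\usepackage[letterpaper, total={6in, 9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\T}{\mathbb{T}^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Pp}{\mathcal{P}^\infty_+}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Oo}{\mathscr{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Inverse problems for the Master Equation]{Inverse Problems for the Master Equation on the Torus: Smooth Nonlocal Running Costs and General Strictly Convex Hamiltonians}
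\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of a second-order mean field game on the torus from the initial values and terminal distributions of its equilibria. The diffusion matrix, the Hamiltonian $H(x,p)$ and the running cost $F(x,m)$ are all unknown. We assume that they are smooth and independent of time, that $H_{pp}>0$, and that smooth equilibria exist. The cost is the sum of a local term and an arbitrary smooth functional of the measure.

When the initial distribution and the terminal cost both vary freely, we characterize the pairs of games with the same initial value gradients and terminal distributions. They have the same diffusion, and they differ only by a function of $m$ alone and by the generator of a symmetry whose flow closes up at the time horizon. No analyticity, monotonicity or stationary state is needed. If $H$ is known and $F$ is monotone, then the initial values and terminal distributions for any nonempty open set of terminal costs determine $F$ exactly. The corresponding theorems of Liu, Qian and Zhang concern local analytic costs and Hamiltonians quadratic in $p$, under hypotheses on a static solution.
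\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe the equilibria of a large population of small rational agents. The equilibria issued from all initial distributions are collected in one transport equation on the Wasserstein space, the Master Equation \cite{CDLL}. Its operator is built from the diffusion of the agents, their Hamiltonian $H(x,p)$, and the running cost $F(x,m)$ through which they interact. In the forward theory $F$ is a general functional of the measure $m$. It is natural to ask whether an operator of this generality can be identified from observations made at the beginning and at the end of the game.

The uniqueness theorems known to us restrict the form of $F$. Liu, Mou and Zhang \cite{LMZ} recovered analytic costs from the initial value function by higher-order linearization. Related results for several populations and for state-independent costs are in \cite{RSW,RSWZ}. Liu and Zhang \cite{LZ} varied both the initial density and the terminal cost in a bounded domain. Using lateral data as well, and allowing total mass less than one, they recovered $H=\frac12\kappa(x)|p|^2$ together with a cost that is either local and analytic or linear in $m$. Cauchy data near unknown stationary states are treated in \cite{LLZ,LLo}, linear-quadratic models in \cite{LamLau}, and stability of master fields in \cite{GLS}. See \cite{Ren} for a recent survey.

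The closest work is that of Liu, Qian and Zhang \cite{LQZ}, who posed the inverse problem on the Wasserstein space of the torus, with the time boundary data $(u(0),m(T))$. Their Theorem 5.10 identifies $F$ when it is local and analytic in $m$, when $H$ is known and $H_{pp}$ is independent of $p$, and when the two games share a static solution. Their Theorem 5.12 identifies $H=\frac12\kappa(x)|p|^2$ under further conditions on the costs at the static solutions. (We use the numbering of the first version. A later revision also treats local analytic costs, and recovers $\kappa$ with the terminal cost fixed at a common static profile.) They name the removal of analyticity and the treatment of more general costs as directions for further work.

In this paper we consider smooth time-independent games on the torus, with $H_{pp}>0$, for which smooth equilibria exist. We prove the following.

\begin{enumerate}
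\item If $H$ is known, the data for any nonempty open set of terminal costs determine a general running cost, with a local part and a nonlinear nonlocal part, up to a function of $m$ alone. A monotone cost is determined exactly (Theorem~\ref{thm:cost}). \smallskip

\item If all terminal costs are used, the diffusion and the Hamiltonian may be unknown too. We give a necessary and sufficient condition for two games to have the same data $(\nabla u(0),m(T))$ (Theorem~\ref{thm:main}). Apart from functions of $m$ alone, the only obstruction is a symmetry of the game that is periodic with the period of the horizon. Equilibria need not be unique. \smallskip

\item For monotone nonlocal costs, the initial values of the master field for varying terminal costs, together with the value of $H_p$ at one point, determine the whole operator of the Master Equation (Corollary~\ref{cor:master}).
\end{enumerate}

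We also note that analyticity is unnecessary in two settings of \cite{LQZ} with one fixed terminal cost (Theorem~\ref{thm:dpe} and Proposition~\ref{prop:single}). Our coefficients are $C^\infty$ in $x$, whereas \cite{LQZ} works with H\"older classes. We do not treat bounded domains, and we do not know whether one terminal cost determines a general nonlocal $F$.

Section~\ref{sec:results} states the results and outlines the method. Section~\ref{sec:calculus} sets up the calculus on the space of equilibria. Section~\ref{sec:dpe} treats the Dynamic Programming Equation, where the basic idea is easiest to see. Section~\ref{sec:master} contains the proofs for the Master Equation.

\section{Statement of main results and technical developments}\label{sec:results}

\subsection{Statement of main results}

Let $\T=\R^n/\mathbb Z^n$ with $n\ge1$, and fix $T>0$. We write $\Pcal(\T)$ for the probability measures with the weak topology, and $\Pp$ for the smooth positive probability densities.

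\begin{definition}\label{def:game}
A \emph{game} is a triple $(a,H,F)$ of the following kind.
\begin{enumerate}
\item $a(x)$ is a smooth field of symmetric positive definite matrices on $\T$. We denote by $\Delta_a$ the Laplace--Beltrami operator of the metric $a^{-1}$, and by $\Delta_a^*$ its formal adjoint with respect to $dx$.
\item $H\in C^\infty(\T\times\R^n)$, and $H_{pp}$ is positive definite at every point.
\item $F(x,m)=f(x,m(x))+F^\circ(x,m)$. Here $f=f(x,r)$ belongs to $C^\infty(\T\times(0,\infty))$. The function $F^\circ:\T\times\Pcal(\T)\to\R$ has linear functional derivatives $\frac{\delta^jF^\circ}{\delta m^j}(x,m,y_1,\dots,y_j)$ of every order $j\ge0$, jointly continuous together with all their derivatives in $x,y_1,\dots,y_j$.
\end{enumerate}
The cost is \emph{local} if $F^\circ=0$. It is \emph{monotone} if $\int(F(x,m)-F(x,m'))(m-m')\,dx\ge0$ for all $m,m'\in\Pp$.
\end{definition}

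Any operator $\operatorname{tr}(a\nabla^2)$ is covered, since a first-order term can be moved into $H$. An \emph{equilibrium} is a smooth solution, with $m>0$, of
\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_tu-\Delta_au+H(x,\nabla u)=F(x,m(t)) &\text{in }[0,T]\times\T,\\
\partial_tm-\Delta_a^*m-\dv\big(mH_p(x,\nabla u)\big)=0 &\text{in }[0,T]\times\T,\\
u(T)=g,\qquad m(0)=m_0 .
\end{cases}
\end{equation}
The game is \emph{solvable} if there is at least one equilibrium for every $g\in C^\infty(\T)$ and $m_0\in\Pp$. This is the case, for example, when $f=0$ and $H$ is globally Lipschitz, by the usual fixed point argument \cite{LL,CDLL}. We consider the measurements
\[
\N(g)=\{(m_0,u(0),m(T))\},\qquad \N^\nabla(g)=\{(m_0,\nabla u(0),m(T))\},
\]
where $m_0$ runs over $\Pp$ and $(u,m)$ over the corresponding equilibria. When equilibria are unique, $\N(g)$ is the graph of the measurement map of \cite[Section 5.3]{LQZ}. The set $\N^\nabla(g)$ contains less information. It does not change when a function of $m$ alone is added to $F$, since such a term does not affect the strategies.

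\begin{theorem}\label{thm:cost}
Let $(a_j,H,F_j)$, $j=1,2$, be solvable games with the same Hamiltonian, and let $\Oo\subset C^\infty(\T)$ be a nonempty open set.
\begin{enumerate}
\item If $\N_1^\nabla(g)=\N_2^\nabla(g)$ for all $g\in\Oo$, then $a_1=a_2$ and $F_2(x,m)-F_1(x,m)$ is independent of $x$ for every $m\in\Pp$.
\item If $\N_1(g)=\N_2(g)$ for all $g\in\Oo$, and either $F_1$ is monotone or both costs are local, then $F_1=F_2$ on $\T\times\Pp$.
\end{enumerate}
\end{theorem}

When $H$ is unknown there is one more obstruction. For a diffeomorphism $\Phi$ of $\T$ put $\Phi^*m=|\det D\Phi|\,m\circ\Phi$, and let
\[
\mathcal E(u,m)=-\Delta_au+H(\cdot,\nabla u)-F(\cdot,m).
\]

\begin{definition}\label{def:res}
A \emph{resonance} of $(a,H,F)$ is a pair $(b,\psi)$, where $\psi\in C^\infty(\T)$ and $b$ is a Killing field of the metric $a^{-1}$, with the following two properties. The flow $\Phi_s$ of $b$ satisfies $\Phi_T=\mathrm{id}$, and
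\begin{equation}\label{eq:res}
\mathcal E(\psi+w\circ\Phi_s,\Phi_s^*m)-\mathcal E(\psi+w,m)\circ\Phi_s\quad\text{is independent of }x
\end{equation}
for all $s\in\R$, $w\in C^\infty(\T)$ and $m\in\Pp$.
\end{definition}

Every game has the trivial resonances, those with $b=0$. If $a$ is the identity matrix, then $b$ must be a constant vector in $T^{-1}\mathbb Z^n$.

\begin{theorem}\label{thm:main}
Let $(a_j,H_j,F_j)$, $j=1,2$, be solvable games. Then $\N^\nabla_1(g)=\N^\nabla_2(g)$ for all $g\in C^\infty(\T)$ if and only if $a_1=a_2$ and there are a resonance $(b,\psi)$ of the first game and a function $\gamma:\Pp\to\R$ such that
\begin{equation}\label{eq:class}
\big(H_1(x,p)-F_1(x,m)\big)-\big(H_2(x,p)-F_2(x,m)\big)=b(x)\cdot\big(p-\nabla\psi(x)\big)+\gamma(m)
\end{equation}
on $\T\times\R^n\times\Pp$.

Suppose in addition that $\N_1(g)=\N_2(g)$ for all $g$ and that $b=0$. Then $\gamma=0$ in each of the following cases:
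\begin{enumerate}
\item[(i)] $F_1$ is monotone;
\item[(ii)] $F_1$ and $F_2$ are local;
\item[(iii)] $F_1$ is bounded, and $H_1(x,p)/|p|\to\infty$ as $|p|\to\infty$, uniformly in $x$.
\end{enumerate}
\end{theorem}

Now let $f=0$ and let $F$ be monotone, so that equilibria are unique \cite{LL}. The Master Equation is $-\partial_tU+S[U]=0$, $U(T)=\mathscr G$, with
\begin{align*}
S[U]={}&-\Delta_{a,x}U+H(x,\nabla_xU)-F(x,m)\\
&-\int_{\T}\Big(\Delta_{a,y}\frac{\delta U}{\delta m}-H_p\big(y,\nabla_xU(t,y,m)\big)\cdot\nabla_y\frac{\delta U}{\delta m}\Big)(t,x,m,y)\,dm(y).
\end{align*}
Its solution, the master field, is defined through the characteristic system, as in \cite{CDLL}. For $g,h\in C^\infty(\T)$ and $\mathscr G(x,m)=g(x)+\int h\,dm$, this gives
\begin{equation}\label{eq:field}
U^{\mathscr G}(0,x,m_0)=u(0,x)+\int_{\T}h\,m(T)\,dx,
\end{equation}
where $(u,m)$ solves \eqref{eq:mfg}.

\begin{corollary}\label{cor:master}
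Consider two solvable games with $f_j=0$ and $F_j$ monotone. Suppose that $U_1^{\mathscr G}(0,\cdot,\cdot)=U_2^{\mathscr G}(0,\cdot,\cdot)$ on $\T\times\Pp$ for all $\mathscr G$ as above. Then $S_1=S_2$ under any one of the following conditions:
\begin{enumerate}
\item $\partial_pH_1=\partial_pH_2$ at one point of $\T\times\R^n$;
\item the first game has only trivial resonances;
\item the data also agree for a second horizon $T'$, with $T'/T$ irrational.
\end{enumerate}
\end{corollary}

\begin{remark}
Some such condition is necessary. Take $a=I$, $F=\rho*m$ with $\rho$ smooth and $\hat\rho\ge0$, $H_1=\sqrt{1+|p|^2}$ and $H_2=H_1-b\cdot p$, where $0\neq b\in T^{-1}\mathbb Z^n$. The substitution $x\mapsto x-tb$ turns the equilibria of the first game into those of the second, and it is the identity at $t=0$ and $t=T$. Thus $\N_1=\N_2$.

It is also necessary to vary the terminal cost in Theorem~\ref{thm:main}. If $F=0$ and $g$ is fixed, then $u$ does not depend on $m_0$, and the data involve $H$ only on a compact set.
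\end{remark}

\subsection{Technical developments and novelties}

We do not expand the unknowns around a reference state. We write \eqref{eq:mfg} as an autonomous equation $\dot z=X(z)$ for $z=(u,m)$, and regard the data as the set of pairs $(z(0),z(T))$. Since $\dot z$ solves the linearized equation, $(X(z(0)),X(z(T)))$ is tangent to this set. We call any vector field with this property a \emph{hidden symmetry}. If two games have the same data, then $Z=X_1-X_2$ is a hidden symmetry, and so is the bracket $[X_1,Z]$. Differentiation in time is also used in \cite{LQZ}, for the system linearized at a static solution.

The main step shows that a hidden symmetry of first order must transport along a Killing field. Applied to $Z$, this says that $H_1-H_2$ is affine in $p$. The difference of the nonlocal costs is a smoothing term in $Z$, so it is not seen at this stage. It becomes visible in the bracket $[X_1,Z]$, whose transport field contains $H_{pp}\nabla_x(F_2-F_1)$. A field of the form $H_{pp}\nabla h$ is Killing only if it vanishes. This determines the nonlocal cost at each measure separately, which is why analyticity is not needed.

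The Killing property comes from a frequency estimate with an asymptotically sharp constant for parabolic equations with a time-dependent drift. We prove it by combining the convexity method of Agmon and Nirenberg \cite{AN} with the averaging of a subprincipal symbol along the geodesic flow, in the form used by Sj\"ostrand \cite{Sj} for damped waves. Resonances are a form of the aliasing that is familiar for continuous-time models sampled at a fixed step \cite{Ph}.

\section{Calculus on the Space of Equilibria}\label{sec:calculus}

\subsection{The phase space and the linearized system}

Sobolev indices $k,l$ are integers larger than $n/2+4$. Put
\[
A=1-\dv(a\nabla),\qquad \|h\|_k=\|A^{k/2}h\|_{L^2},\qquad \pi h=h-\int_{\T}h\,dx .
\]
Different matrices $a$ give equivalent norms. Define
\begin{gather*}
\X^k=\pi H^{k+1}\times\pi H^k,\qquad \Z^k=\{(u,m)\in(0,1)+\X^k:\ m>0\},\qquad \Z=\bigcap_k\Z^k,\\
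\mathbb E^k=L^2(0,T;\X^{k+1})\cap H^1(0,T;\X^{k-1})\subset C([0,T];\X^k).
\end{gather*}
The set $\Z$ is convex and open in an affine Fr\'echet space. If $(u,m)$ is an equilibrium, then $z=(\pi u,m)$ solves $\dot z=X(z)$, where
\[
X(u,m)=\Big(\pi\mathcal E(u,m),\ \Delta_a^*m+\dv\big(mH_p(x,\nabla u)\big)\Big).
\]
Conversely, a smooth solution of $\dot z=X(z)$ gives an equilibrium after a function of $t$ is added to $u$. We call the solutions of $\dot z=X(z)$ \emph{trajectories}. Thus $\N^\nabla$ records the end points $(z(0),z(T))$ of smooth trajectories. Let $\M^k$ be the set of trajectories in $(0,1)+\mathbb E^k$ with $m>0$, and write $\mathcal Bz=(u(T),m(0))$.

The linearized equation $\dot\zeta=X'(z)\zeta$ for $\zeta=(v,\mu)$ reads
\begin{equation}\label{eq:lin}
\begin{cases}
\partial_tv=\pi\big(-\Delta_av+H_p\cdot\nabla v-F'\mu\big),\\
\partial_t\mu=\Delta_a^*\mu+\dv(\mu H_p)+\dv(mH_{pp}\nabla v).
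\end{cases}
\end{equation}
Here $F'$ is multiplication by $f_r(x,m)$ plus an operator with smooth kernel.

The operator $\mathsf A=\operatorname{diag}(A,-A)$ is self-adjoint on each $\X^k$. The map $z\mapsto X(z)-\mathsf A(z-(0,1))$ is smooth from $\Z^k$ to $\X^{k-1}$. In particular $X'(z)=\mathsf A+B$, where $B:\X^k\to\X^{k-1}$ is bounded uniformly along any $z\in\M^k$. By Moser's estimates the same map takes $z\in\M^k$ into $L^2(0,T;\X^k)$. Regularity for the heat equation then shows, by induction on $l$, that $z\in\M^k$ and $\mathcal Bz\in\Z^l$ imply $z\in\M^l$. The same bootstrap applies to \eqref{eq:lin}.

The next lemma is a unique continuation result of the type in \cite{AN}. We give the proof because $\mathsf A$ has no sign.

\begin{lemma}\label{lem:uc}
Let $\zeta\in\mathbb E^k$ satisfy $\|\dot\zeta\mp\mathsf A\zeta\|_{\X^k}\le C\|\zeta\|_{\X^{k+1}}$ for a.e.\ $t$, with a fixed sign. If $\zeta(0)=0$ or $\zeta(T)=0$, then $\zeta=0$. In particular, two smooth trajectories of one game that agree at $t=0$ are equal.
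\end{lemma}

\begin{proof}
By reversing time, and replacing $\mathsf A$ by $-\mathsf A$ if necessary, we may take the upper sign and $\zeta(0)=0$. Fix $t_1<T$ and a cutoff $\chi$ equal to $1$ on $[0,t_1]$ and to $0$ near $T$. Put $L=2C^2+1$, $\varphi=\sigma e^{-Lt}$ with $\sigma>0$, and $w=e^\varphi\chi\zeta$. Since $w$ vanishes at both ends, heat regularity gives $w\in\mathbb E^{k+1}$. In the norm of $\X^k$,
\[
\int_0^T\|\dot w-(\mathsf A+\varphi')w\|^2=\int_0^T\Big(\|\dot w\|^2+\|(\mathsf A+\varphi')w\|^2+L|\varphi'|\,\|w\|^2\Big).
\]
The left side is at most $2C^2\int\|w\|_{\X^{k+1}}^2+C'e^{2\varphi(t_1)}$, and
\[
\|w\|_{\X^{k+1}}^2=\langle|\mathsf A|w,w\rangle\le\|(\mathsf A+\varphi')w\|\,\|w\|+|\varphi'|\,\|w\|^2.
\]
Hence $\int(|\varphi'|-C^4)\|w\|^2\le C'e^{2\varphi(t_1)}$. Letting $\sigma\to\infty$ gives $\zeta=0$ on $[0,t_1]$.
\end{proof}

\begin{lemma}\label{lem:fred}
Let $z\in\M^k$ and $\mathcal L=\partial_t-X'(z)$. Then
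\[
(\mathcal L,\mathcal B):\mathbb E^k\to L^2(0,T;\X^{k-1})\times\X^k
\]
is Fredholm of index zero, $\mathcal L$ is onto, and $\{\zeta(0):\zeta\in\ker\mathcal L\}$ is dense in $\X^k$.
\end{lemma}

\begin{proof}
The operator $(\partial_t-\mathsf A,\mathcal B)$ is an isomorphism, and $B$ is a compact perturbation by the Aubin--Lions lemma. This proves the first claim and shows that $\mathcal L$ has closed range.

Identify the dual of $\X^{k-1}$ with $\X^{k+1}$ through the inner product of $\X^k$. Suppose that $\eta\in L^2(0,T;\X^{k+1})$ and $\ell\in\X^k$ satisfy
\begin{equation}\label{eq:dual}
\int_0^T\langle\eta,\mathcal L\zeta\rangle\,dt=\langle\ell,\zeta(0)\rangle\qquad\text{for all }\zeta\in\mathbb E^k.
\end{equation}
Then $\dot\eta+\mathsf A\eta=-B^*\eta$ with $B^*:\X^{k+1}\to\X^k$ bounded. So $\eta\in\mathbb E^k$, $\eta(T)=0$ and $\eta(0)=-\ell$. Lemma~\ref{lem:uc} gives $\eta=0$ and $\ell=0$. The case $\ell=0$ shows that $\mathcal L$ is onto. If $\ell$ is orthogonal to $\zeta(0)$ for all $\zeta\in\ker\mathcal L$, then the right side of \eqref{eq:dual} factors through $\mathcal L$. So \eqref{eq:dual} holds for some $\eta$, and $\ell=0$.
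\end{proof}

A trajectory is \emph{nondegenerate} if $(\mathcal L,\mathcal B)$ is invertible. This corresponds to the stability notion of Briani and Cardaliaguet \cite{BC}. Along a smooth nondegenerate trajectory, smooth data give smooth solutions of \eqref{eq:lin}, and the solutions of $\mathcal L(v,\mu)=(h_1,h_2)$ satisfy
\begin{multline}\label{eq:est}
\sup_t\big(\|v\|_{k+2}+\|\mu\|_k\big)+\|v\|_{L^2H^{k+3}}+\|\mu\|_{L^2H^{k+1}}\\
\le C\big(\|v(T)\|_{k+2}+\|\mu(0)\|_k+\|h_1\|_{L^2H^{k+1}}+\|h_2\|_{L^2H^{k-1}}\big).
\end{multline}
Indeed, invertibility bounds $(v,\mu)$ in $\mathbb E^k$, and the equation for $v$ then has its source in $L^2H^{k+1}$. The constant is locally uniform in the trajectory.

\subsection{Common branches}

Consider two games. A \emph{common branch} consists of a set $O=O^k\cap\Z$, with $O^k$ open in some $\Z^k$, and two maps $\mathcal S_1,\mathcal S_2$ with the following properties. For $\theta\in O$, $\mathcal S_j(\theta)$ is a nondegenerate trajectory of the $j$th game with $\mathcal B\mathcal S_j(\theta)=\theta$. Each $\mathcal S_j$ is smooth from $O^k\cap\Z^l$ to $(0,1)+\mathbb E^l$ for all $l\ge k$. Finally, for $\theta\in O$ the two trajectories have the same end points, which we denote by
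\[
\Gamma(\theta)=(z_0,z_T).
\]
The \emph{tangent space} of the branch at $\theta$ is the range of $\Gamma'(\theta)$ on smooth directions. It is the set of pairs $(\zeta(0),\zeta(T))$, where $\zeta$ is a smooth solution of \eqref{eq:lin} along $\mathcal S_j(\theta)$, for either $j$.

For monotone games the next lemma follows from the inverse function theorem. A similar matching argument, for finitely many branches of an elliptic equation, appears in \cite[Section 3.1.3]{Ren}.

\begin{lemma}\label{lem:branch}
Let two solvable games satisfy $\N_1^\nabla=\N_2^\nabla$ on an open set $\Oo$. Then the domains of the common branches cover a dense subset of $\pi\Oo\times\Pp$.
\end{lemma}

\begin{proof}
Fix one of the games. By Lemma~\ref{lem:fred}, $\M^k$ is a separable Hilbert manifold and $\mathcal B:\M^k\to\Z^k$ is a smooth Fredholm map of index zero. Its critical points are the degenerate trajectories. Fredholm maps are locally proper and their critical values form a meagre set \cite{Sm}. So the set of critical values is a countable union of closed nowhere dense sets $\Sigma_i\subset\Z^k$.

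Each $\Sigma_i\cap\Z$ is closed in $\Z$. If it had an interior point, then $\Sigma_i$ would contain the smooth points of a ball in some $\Z^l$, $l\ge k$, and hence the whole ball. By regularity, that ball would consist of critical values of $\mathcal B:\M^l\to\Z^l$, which is impossible. Thus, outside a meagre subset of $\Z$, all trajectories of both games are nondegenerate.

The nondegenerate trajectories of each game are covered by countably many local inverses of $\mathcal B$. These are smooth at every level $l\geq k$, by regularity and the inverse function theorem at that level. For each pair of local inverses, one from each game, consider the set of $\theta\in\Z$ at which both are defined and have the same end points. These sets are locally closed, and by hypothesis they cover $\pi\Oo\times\Pp$ up to a meagre set. By Baire's theorem their interiors cover a dense subset.
\end{proof}

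\section{Inverse Problems for the Dynamic Programming Equation}\label{sec:dpe}

Let $V\in C^\infty(\T)$, and let $P_t$ be the semigroup on $\Pcal(\T)$ of the equation $\partial_tm=\Delta m+\dv(m\nabla V)$. The Dynamic Programming Equation of \cite[Section 4]{LQZ} is the linear transport equation along $P_t$ with source $F$ and terminal value $G$. For time-independent $F$ its solution satisfies
\[
U(0,m)=\int_0^TF(P_tm)\,dt+G(P_Tm).
\]
By \cite[Theorem 4.10]{LQZ}, these values determine $F$ if $F$ is analytic. A shift in time shows that continuity is enough.

\begin{theorem}\label{thm:dpe}
For fixed $G$, the map $F\mapsto U(0,\cdot)$ is injective on the continuous functions on $\Pcal(\T)$.
\end{theorem}

\begin{proof}
Let $F$ be the difference of two costs with the same data. Using the data at $P_sm$, we get $\int_s^{s+T}F(P_tm)\,dt=0$ for all $s\ge0$. Differentiation at $s=0$ gives $F(m)=F(P_Tm)$, so $F(m)=F(P_{jT}m)$ for all $j\in\mathbb N$. As $j\to\infty$, $P_{jT}m$ converges to the probability density proportional to $e^{-V}$. Hence $F$ is constant, and the constant is zero.
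\end{proof}

\section{Inverse Problems for the MFG Master Equation in $\T$}\label{sec:master}

\subsection{Auxiliary results}

We recall some standard facts on the Killing fields of $a^{-1}$. They form a finite-dimensional Lie algebra, they preserve the Riemannian volume, and they commute with $\Delta_a$. A Killing field that vanishes on a nonempty open set is zero.

\begin{lemma}\label{lem:kill}
For any metric on $\T$ the following hold.
\begin{enumerate}
\item Any two Killing fields commute, and a Killing field with a zero vanishes identically.
\item If $M(x)$ is a positive definite matrix field and $M\nabla h$ is Killing, then $h$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is classical. Let $\omega_i$ be the harmonic form cohomologous to $dx_i$. If $b$ is Killing, the Lie derivative of $\omega_i$ along $b$ is harmonic and equals $d(\omega_i(b))$, so it vanishes. Thus $\omega_i(b)$ is constant, and $\omega_i$ annihilates the bracket of any two Killing fields. Since $\int\omega_1\wedge\dots\wedge\omega_n=1$, the $\omega_i$ form a coframe on some open set. So a Killing field annihilated by all of them is zero. Both claims follow.

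For (2), a Killing field is divergence free, so $\int M\nabla h\cdot\nabla h\,d\mathrm{vol}=0$.
\end{proof}

We turn to the frequency estimate. Functions may be complex valued in the rest of this subsection. Write $a(x,\xi)=a(x)\xi\cdot\xi$, and let $N(\lambda)$ be the number of eigenvalues of $A$ not exceeding $\lambda$.

Fix $k$, a constant $C_0$, and a smooth real vector field $\mathbf d(t,x)$ on $[0,T]\times\T$. We call $(y,r)$ \emph{admissible} if $y$ is smooth, $r\in L^2H^k$, and
\begin{equation}\label{eq:adm}
\partial_ty-Ay-\mathbf d\cdot\nabla y=r+\varrho,\qquad \int_0^t\|\varrho\|_k^2\le C_0\int_0^t\|y\|_k^2\quad(0\le t\le T).
\end{equation}
We write $\|r\|$ for the norm of $r$ in $L^2(0,T;H^k)$.

\begin{lemma}\label{lem:freq}
For each $\varepsilon\in(0,1]$ there is $C_\varepsilon$ such that the following hold for all sufficiently large $\lambda$.
\begin{enumerate}
\item[(a)] There is a space $\mathcal V$ of smooth functions, of dimension $N(\lambda)$, such that
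\[
\|y(T)\|_{k+1}\le e^{(1+2\varepsilon)\lambda T}\|y(0)\|_k
\]
whenever $(y,0)$ is admissible and $y(T)\in\mathcal V$.
\item[(b)] If $(y,r)$ is admissible, $\|y(0)\|_k\le M$ and $\|y(T)\|_{k+1}\le e^{\lambda T}M$, then
\begin{align}
\|y(0)\|_{k+1}&\le C_\varepsilon\big(\lambda^{1/2}M+\|r\|\big),\label{eq:b1}\\
\|\one_{A>(1+3\varepsilon)\lambda}\,y(0)\|_k&\le\lambda^{-1/2}\big(C_\varepsilon M+\|r\|\big).\label{eq:b2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Averaging the drift.} We use the convention $\{p,q\}=p_\xi\cdot q_x-p_x\cdot q_\xi$. Let $\sigma=\mathbf d(t,x)\cdot\xi$, and let $\mathsf g^s$ be the Hamiltonian flow of $\sqrt{a(x,\xi)}$ on $\{\xi\ne0\}$. For $L>0$ put
\[
\sigma_L=\frac1L\int_0^L\sigma\circ\mathsf g^s\,ds,\qquad q=\frac1{2\sqrt a}\int_0^L\Big(1-\frac sL\Big)\sigma\circ\mathsf g^s\,ds .
\]
These real symbols are homogeneous of degrees $1$ and $0$, and
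\[
\sigma+\{a,q\}=\sigma_L,\qquad |\{a,\sigma_L\}|=\frac{2\sqrt a}{L}\,|\sigma\circ\mathsf g^L-\sigma|\le\frac{Ca}{L}.
\]
Put $\kappa=\varepsilon/(6T)$ and fix $L$ with $C/L\le\kappa/2$. Choose pseudodifferential operators $G(t)$ and $J(t)$, smooth in $t$, with principal symbols $q$ and $i\sigma_L$, and with $J^*=-J$. The commutator $[A,J]$ has principal symbol $\{a,\sigma_L\}$. So G{\aa}rding's inequality gives, in $L^2$,
\begin{equation}\label{eq:garding}
|\langle[A,J]w,w\rangle|\le\kappa\langle Aw,w\rangle+C_\varepsilon\|w\|^2 .
\end{equation}
The operators $e^{\pm G}$ are bounded on every Sobolev space, and $[G,[G,A]]$ and $[G,\mathbf d\cdot\nabla]$ have order zero. Hence $e^G(A+\mathbf d\cdot\nabla)e^{-G}$ differs from $A+[G,A]+\mathbf d\cdot\nabla$ by a bounded operator on $L^2$. The operator $[G,A]+\mathbf d\cdot\nabla$ has principal symbol $i\{a,q\}+i\sigma=i\sigma_L$. With $\Theta=e^GA^{k/2}$, we conclude that
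\begin{equation}\label{eq:conj}
\Theta(\partial_t-A-\mathbf d\cdot\nabla)\Theta^{-1}=\partial_t-A-J+B_0(t),\qquad \|B_0(t)\|_{L^2\to L^2}\le C_\varepsilon .
\end{equation}

\textbf{A weighted inequality.} Let $\varphi(0)=0$ and $\varphi'(t)=(1+2\varepsilon-\varepsilon t/T)\lambda$, so that $\varphi(T)=(1+\frac32\varepsilon)\lambda T$. Put $w=e^{-\varphi}\Theta y$. Since $e^{-2\varphi}$ is decreasing, \eqref{eq:adm} implies $\int e^{-2\varphi}\|\varrho\|_k^2\le C_0\int e^{-2\varphi}\|y\|_k^2$. So by \eqref{eq:conj},
\[
\int_0^T\|(\partial_t-J)w-(A-\varphi')w\|^2\le C_\varepsilon\|r\|^2+C_\varepsilon\int_0^T\|w\|^2 .
\]
Expanding the square, we see that the left side equals
\begin{multline*}
\int_0^T\Big(\|(\partial_t-J)w\|^2+\|(A-\varphi')w\|^2+\frac{\varepsilon\lambda}T\|w\|^2+\langle[A,J]w,w\rangle\Big)dt\\
-\Big[\langle(A-\varphi')w,w\rangle\Big]_0^T .
\end{multline*}
Since $\varphi'\le3\lambda$, \eqref{eq:garding} bounds the commutator term by $\|(A-\varphi')w\|^2+(\frac{\varepsilon\lambda}{2T}+C_\varepsilon)\|w\|^2$. For large $\lambda$ we obtain
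\begin{multline}\label{eq:carl}
\int_0^T\Big(\|(\partial_t-J)w\|^2+\frac{\varepsilon\lambda}{4T}\|w\|^2\Big)dt+\langle Aw,w\rangle\big|_{t=0}+\langle(\varphi'-A)w,w\rangle\big|_{t=T}\\
\le3\lambda\|w(0)\|^2+C_\varepsilon\|r\|^2 .
\end{multline}

\textbf{Proof of (a).} Take $\mathcal V=\Theta(T)^{-1}\operatorname{Ran}\one_{A\le\lambda}$. If $y(T)\in\mathcal V$, the last term on the left of \eqref{eq:carl} is at least $\varepsilon\langle Aw(T),w(T)\rangle$. So $\|y(T)\|_{k+1}\le C_\varepsilon\lambda^{1/2}e^{\varphi(T)}\|y(0)\|_k$, which gives (a).

\textbf{Proof of (b).} Now $\langle Aw(T),w(T)\rangle\le C_\varepsilon e^{-3\varepsilon\lambda T}M^2$. With $M'=M+\lambda^{-1/2}\|r\|$, inequality \eqref{eq:carl} yields
\[
\int_0^T\big(\|(\partial_t-J)w\|^2+\lambda\|w\|^2\big)dt+\langle Aw(0),w(0)\rangle\le C_\varepsilon\lambda M'^2 .
\]
This proves \eqref{eq:b1}. Since $J$ is skew-adjoint, $\frac d{dt}\|w\|\le\|(\partial_t-J)w\|$. Therefore
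\begin{equation}\label{eq:growth}
\|y(t)\|_k\le C_\varepsilon M'\big(1+\sqrt{\lambda t}\big)e^{(1+2\varepsilon)\lambda t},\qquad \|e^{-\varphi}\varrho\|_{L^2H^k}\le C_\varepsilon M'.
\end{equation}
Let $\Pi=\one_{A>(1+3\varepsilon)\lambda}$. Duhamel's formula gives
\[
\Pi y(0)=e^{-TA}\Pi y(T)-\int_0^Te^{-tA}\Pi\,(\mathbf d\cdot\nabla y+\varrho+r)\,dt .
\]
We estimate each term in $H^k$. The first is at most $e^{-3\varepsilon\lambda T}M$. We have
\[
\|A^{1/2}e^{-tA}\Pi\|\le C_\varepsilon t^{-1/2}e^{-(1+5\varepsilon/2)\lambda t},
\]
so by \eqref{eq:growth} the drift contributes at most $C_\varepsilon\lambda^{-1/2}M'$. By the Cauchy--Schwarz inequality, $\varrho$ contributes at most $(2\varepsilon\lambda)^{-1/2}C_\varepsilon M'$, and $r$ at most $(2\lambda)^{-1/2}\|r\|$. The sum gives \eqref{eq:b2} for large $\lambda$.
\end{proof}

The next proposition says that the end values of the solutions of \eqref{eq:lin} determine the metric at both ends.

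\begin{proposition}\label{prop:compare}
Let $z$ be a smooth nondegenerate trajectory of a game with diffusion $a$, and let $\tilde z$ be a smooth trajectory of a game with diffusion $\tilde a$. Suppose that for every smooth solution $\zeta=(v,\mu)$ of \eqref{eq:lin} along $z$ there is a smooth solution $(\tilde v,\tilde\mu)$ along $\tilde z$ such that, for $\tau=0,T$,
\begin{equation}\label{eq:transfer}
\tilde v(\tau)=v(\tau)\circ\Phi_\tau+R_\tau\zeta(\tau),\qquad
\tilde\mu(\tau)=\Phi_\tau^*\mu(\tau)+Q_\tau v(\tau)+R'_\tau\zeta(\tau).
\end{equation}
Here the $\Phi_\tau$ are diffeomorphisms and, for some $k>n/2+5$ and all $l\ge k-1$, the linear operators $R_\tau,R'_\tau:\X^{k-1}\to H^l$ and $Q_\tau:H^{l+2}\to H^l$ are bounded. Let $\delta$ be the norm of $Q_0:H^{k+1}\to H^{k-1}$. If $\delta\le\delta_0$, then
\begin{equation}\label{eq:compare}
\tilde a\big(x,D\Phi_\tau(x)^{\mathsf T}\xi\big)\le a\big(\Phi_\tau(x),\xi\big)\qquad\text{for all }x,\xi\text{ and }\tau=0,T.
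\end{equation}
The number $\delta_0>0$ depends only on $k$, $\tilde a$, the system along $z$, and bounds for finitely many derivatives of $\Phi_0^{\pm1}$ and of the coefficients of the system along $\tilde z$.
\end{proposition}

\begin{proof}
\textbf{Reduction to a scalar equation.} For $\tau=0$ put $y=v$. Split $\mu=\mu^1+\mu^2$, where $\mu^1$ solves the second equation of \eqref{eq:lin} without the term in $v$, and $\mu^1(0)=\mu(0)$. Parabolic estimates give
\[
\|\mu^1\|_{L^2H^k}\le C\|\mu(0)\|_{k-1},\qquad \|\mu^2\|_{L^2(0,t;H^k)}\le C\|v\|_{L^2(0,t;H^k)}\quad(0\le t\le T).
\]
So $(y,r)$ is admissible with $r=-\pi F'\mu^1$, and $\|r\|\le C\|\mu(0)\|_{k-1}$.

For $\tau=T$ put $y(t)=\mu(T-t)$ and split $v=v^1+v^2$ in the same way, with $v^1(T)=v(T)$. Then
\[
\|v^1\|_{L^2H^{k+2}}\le C\|v(T)\|_{k+1},\qquad \|v^2\|_{L^2(t,T;H^{k+2})}\le C\|\mu\|_{L^2(t,T;H^k)}.
\]
So $(y,r)$ is admissible with $\|r\|\le C\|v(T)\|_{k+1}$. In both cases $\mathbf d$ and $C_0$ do not depend on the solution. Define $(\tilde y,\tilde r)$ and $\tilde A$ in the same way. Put $\mathcal Th=h\circ\Phi_0$ if $\tau=0$, and $\mathcal Th=\Phi_T^*h$ if $\tau=T$.

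\textbf{A space of low frequency for both metrics.} Fix $\varepsilon\in(0,1]$, let $\lambda\to\infty$, and take $\mathcal V$ from Lemma~\ref{lem:freq}(a). Solve \eqref{eq:lin} along $z$ with $y(T)\in\mathcal V$ of mean zero, and with the other datum equal to zero. That datum is $\mu(0)$ if $\tau=0$ and $v(T)$ if $\tau=T$, so $r=0$. By (a), the functions $h=y(0)$ form a space $\mathcal W$ of dimension at least $N(\lambda)-1$.

Normalize $\|h\|_k=1$ and put $\lambda'=(1+2\varepsilon)\lambda$ and $\Lambda=(1+3\varepsilon)\lambda'$. Use \eqref{eq:transfer} together with \eqref{eq:est}, at level $k-1$ if $\tau=0$ and at level $k+1$ if $\tau=T$. This gives
\[
\|\tilde y(T)\|_{k+1}\le C\|y(T)\|_{k+1}\le Ce^{\lambda'T},\qquad \|\tilde y(0)-\mathcal Th\|_{k+1}\le C .
\]
Inequality \eqref{eq:b1}, with the parameters $1$ and $\lambda'$, gives $\|h\|_{k+1}\le C\sqrt{\lambda'}$ with $C$ independent of $\varepsilon$. Hence $\|\tilde r\|\le C+C'\delta\sqrt{\lambda'}$, and the second term is absent if $\tau=T$. Apply \eqref{eq:b2}, with the parameters $\varepsilon$ and $\lambda'$, to $y$ and to $\tilde y$. Uniformly for unit vectors $h\in\mathcal W$, we get
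\begin{equation}\label{eq:low}
\|\one_{A>\Lambda}h\|_k=o(1),\qquad \|\one_{\tilde A>\Lambda}\mathcal Th\|_k\le C_*\delta+o(1).
\end{equation}
Here $C_*$ depends only on the quantities listed in the statement, and $C_*=0$ if $\tau=T$. Choose $\delta_0$ so that $C_*\delta_0\|\mathcal T^{-1}\|_{H^k\to H^k}\le\frac12$.

\textbf{Counting dimensions.} Suppose that \eqref{eq:compare} fails. By homogeneity there are an open set $\Omega\subset\T$ and a closed ball $D\subset\R^n\setminus\{0\}$ such that
\[
a(x,\xi)<1<\tilde a\big(x',D\Phi_\tau(x')^{\mathsf T}\xi\big),\qquad x'=\Phi_\tau^{-1}(x),\quad (x,\xi)\in\Omega\times D .
\]
Choose an integer $\nu$ and $\chi\in C_c^\infty(\Omega)$ equal to $1$ on a cube of side $1/\nu$. Let $\mathcal W'$ be the span of the functions $\chi(x)e^{i\xi\cdot x}$ with $\xi\in2\pi\nu\mathbb Z^n\cap\Lambda^{1/2}D$. The exponentials are orthogonal on the cube, so the $L^2$ norm on $\mathcal W'$ is uniformly equivalent to the $\ell^2$ norm of the coefficients. In particular $\dim\mathcal W'\ge c\Lambda^{n/2}$, with $c>0$ independent of $\varepsilon$.

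With the semiclassical parameter $\Lambda^{-1/2}$, the elements of $\mathcal W'$ are uniformly microlocalized in $\operatorname{supp}\chi\times D$. The semiclassical functional calculus and the rule for changes of variables \cite[Chapters 9 and 14]{Zw} give
\begin{equation}\label{eq:high}
\|\one_{A>\Lambda}h'\|_k+\|\one_{\tilde A\le\Lambda}\mathcal Th'\|_k=o(1)\,\|h'\|_k\qquad\text{uniformly for }h'\in\mathcal W'.
\end{equation}

By Weyl's law we can fix $\varepsilon$ so small that $\dim\mathcal W+\dim\mathcal W'>N(\Lambda)$ for large $\lambda$. The projection $\one_{A\le\Lambda}$ has rank $N(\Lambda)$, and it is injective on $\mathcal W$ and on $\mathcal W'$ by \eqref{eq:low} and \eqref{eq:high}. So some unit vector $h\in\mathcal W$ has the same projection as some $h'\in\mathcal W'$, and then $\|h-h'\|_k=o(1)$. Now \eqref{eq:low} and \eqref{eq:high} give $\|\mathcal Th\|_k\le C_*\delta+o(1)$. This contradicts the choice of $\delta_0$.
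\end{proof}

\subsection{Hidden symmetries of the measurement}

In this subsection we consider two solvable games with $\N_1^\nabla=\N_2^\nabla$ on a nonempty open set $\Oo$. By Lemma~\ref{lem:branch} there is a common branch. On it, Proposition~\ref{prop:compare} applies in both directions, with $\Phi_\tau=\mathrm{id}$ and no remainders. Therefore
\begin{equation}\label{eq:aa}
a_1=a_2=:a .
\end{equation}

By a \emph{field} we mean a map $Y=(Y^u,Y^m)$ on $\Z$ that extends to smooth maps $\Z^{l+j}\to\X^l$ for some $j$ and all large $l$. It is a \emph{hidden symmetry} if $(Y(z_0),Y(z_T))$ lies in the tangent space of every common branch, at every point $\Gamma(\theta)=(z_0,z_T)$. Equivalently,
\begin{equation}\label{eq:tangent}
\big(Y(z_0),Y(z_T)\big)=\Gamma'(\theta)\hat Y(\theta),\qquad \hat Y(\theta)=\big(Y^u(z_T),Y^m(z_0)\big).
\end{equation}
Hidden symmetries form a vector space. It contains $X_1$ and $X_2$, because the time derivative of a trajectory solves \eqref{eq:lin}. It is closed under the bracket $[Y_1,Y_2]=Y_1'Y_2-Y_2'Y_1$, as one sees by differentiating \eqref{eq:tangent} and using the symmetry of $\Gamma''$.

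A map $\mathsf e$ is \emph{regularizing} if, for some $k_1$, it is smooth from $\Z^{k_1}$ to $H^l(\T;\R^d)$ for every $l$. A field is \emph{of first order} if
\begin{equation}\label{eq:first}
\begin{gathered}
Y(z)=\Big(\pi\big[K(x,\nabla u,\mathsf e[z])+\phi(x,m(x))\big],\ \dv\big(m\,\beta[z]\big)\Big),\\
\beta[z]=K_p(x,\nabla u,\mathsf e[z]),
\end{gathered}
\end{equation}
where $K(x,p,e)$ and $\phi(x,r)$ are smooth and $\mathsf e$ is regularizing. We call $\beta[z]$ the \emph{transport field} of $Y$.

\begin{lemma}\label{lem:local}
If a field \eqref{eq:first} is a hidden symmetry, then $\phi(x,r)$ is independent of $r$.
\end{lemma}

\begin{proof}
Fix a large $k$ and a point $\theta=(g,m_0)$ of a common branch, and put $z=\mathcal S_1(\theta)$. Let $\zeta=(v,\mu)$ solve \eqref{eq:lin} with $v(T)=0$ and $\mu(0)=\mu_0$, where $\mu_0$ is smooth, has mean zero, and $\|\mu_0\|_k\le1$. All bounds below are uniform in $\mu_0$.

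The left side of \eqref{eq:est} is bounded. The function $t\mu$ has zero initial value and solves a parabolic equation with source bounded in $L^2H^{k+1}$. So $\mu(T)$ is bounded in $H^{k+2}$.

The linearized solution $\eta(\theta)=\mathcal S_1'(\theta)\hat Y(\theta)$ has end values $Y(z_0)$ and $Y(z_T)$. Its derivative $\omega=(\omega_1,\omega_2)$ with respect to $\theta$, in the direction $(0,\mu_0)$, satisfies
\[
\mathcal L\omega=X_1''(z)(\eta,\zeta),\qquad \omega(0)=Y'(z_0)\zeta(0),\qquad \omega(T)=Y'(z_T)\zeta(T).
\]
The source is bounded in $H^k\times H^{k-1}$, $\omega_1(T)$ is bounded in $H^{k+1}$, and $\omega_2(0)$ is bounded in $H^{k-1}$. By \eqref{eq:est} at level $k-1$, $\omega_1(0)$ is bounded in $H^{k+1}$. But by \eqref{eq:first}, $\omega_1(0)$ equals $\phi_r(x,m_0)\mu_0$ plus terms bounded in $H^{k+1}$. Hence
\[
\|\phi_r(\cdot,m_0)\mu_0\|_{k+1}\le C\|\mu_0\|_k .
\]
Taking $\mu_0$ highly oscillatory gives $\phi_r(x,m_0(x))=0$. By Lemma~\ref{lem:branch} this holds for a dense set of $m_0\in\Pp$, so $\phi_r=0$.
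\end{proof}

\begin{proposition}\label{prop:killing}
If a field of first order is a hidden symmetry, then $\beta[z_0]$ and $\beta[z_T]$ are Killing fields at every point $(z_0,z_T)$ of a common branch.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:local} we may absorb $\phi$ into $K$.

\textbf{The flow of $Y$.} Fix $z_*\in\Z$. If $\mathsf e[z]$ is replaced by a given function $e\in C([-s_0,s_0];H^l)$, then $\partial_sz=Y(z)$ becomes a first-order Hamilton--Jacobi equation for $u$, followed by a linear continuity equation for $m$. Both are solved by characteristics. Take $l$ much larger than $k_1$, the initial value $z^0$ near $z_*$ in $\Z^l$, and $e$ in a unit ball about $\mathsf e[z_*]$. For small $s_0$, the solution $z(z^0,e)\in C([-s_0,s_0];\Z^{k_1})$ is a $C^1$ function of $(z^0,e)$. It differs from $z^0$ by $O(s_0)$, and its derivative in $e$ is $O(s_0)$.

Hence $e\mapsto\mathsf e[z(z^0,e)]$ is a contraction. Since $\mathsf e$ is regularizing, the fixed point is a $C^1$ function of $z^0$ with values in $C([-s_0,s_0];H^{l'})$ for every $l'$. Using the characteristics again, we find that smooth initial values near $z_*$ have solutions $z^s\in\Z$ for $|s|\le s_0$. In every Sobolev norm, these are $C^1$ in $s$ and along smooth curves of initial values.

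\textbf{The flow preserves the branch.} Let $z_\tau^s=(u_\tau^s,m_\tau^s)$ be the solutions starting from $z_\tau$, for $\tau=0,T$. For small $s$, the point $\theta^s=(u_T^s,m_0^s)$ lies in the domain of the branch. Write $\Gamma(\theta^s)=(\bar z_0^s,\bar z_T^s)$. Then
\[
z_0^s-\bar z_0^s=(d^s,0),\qquad z_T^s-\bar z_T^s=(0,\rho^s),\qquad d^0=\rho^0=0 .
\]
Put $(D_\tau^u,D_\tau^m)=Y(z_\tau^s)-Y(\bar z_\tau^s)$. We have $\partial_s\theta^s=\hat Y(\theta^s)+(D_T^u,D_0^m)$. So \eqref{eq:tangent} gives
\[
\partial_sd=D_0^u-v(0),\qquad \partial_s\rho=D_T^m-\mu(T),
\]
where $(v,\mu)$ solves \eqref{eq:lin} along $\mathcal S_1(\theta^s)$ with $v(T)=D_T^u$ and $\mu(0)=D_0^m$. For $k\ge k_1$, formula \eqref{eq:first} shows that
\begin{align*}
\|D_0^u-\beta_0\cdot\nabla d\|_{k+2}+\|D_0^m\|_k&\le C\|d\|_{k+2},\\
\|D_T^u\|_{k+2}+\|D_T^m-\dv(\rho\beta_T)\|_k&\le C\|\rho\|_k,
\end{align*}
where $\beta_0,\beta_T$ are smooth real vector fields, bounded in every norm uniformly in $s$. By \eqref{eq:est}, $\|v(0)\|_{k+2}+\|\mu(T)\|_k\le C(\|d\|_{k+2}+\|\rho\|_k)$. The energy estimate for transport equations now gives
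\[
\Big|\frac d{ds}\big(\|d\|_{k+2}^2+\|\rho\|_k^2\big)\Big|\le C\big(\|d\|_{k+2}^2+\|\rho\|_k^2\big).
\]
Thus $d=\rho=0$, that is, $(z_0^s,z_T^s)=\Gamma(\theta^s)$. The interval of $s$ can be chosen the same for all nearby points of the branch.

\textbf{Linearization.} Differentiate the last identity with respect to $\theta$. It follows that the linearized flow of $Y$ carries the end values of each smooth solution of \eqref{eq:lin} along $\mathcal S_1(\theta)$ to the end values of a solution along $\mathcal S_1(\theta^s)$. At either end the linearized flow solves
\[
\partial_sv=\beta^s\cdot\nabla v+\cdots,\qquad \partial_s\mu=\dv(\mu\beta^s)+\dv(m^sK_{pp}\nabla v)+\cdots,
\]
where $\beta^s=\beta[z_\tau^s]$ and the dots denote operators bounded from $\X^{k_1}$ to every $H^l$. This system is well posed in $H^{k_1+2}\times H^{k_1}$.

Let $\Phi_\tau^s$ be the diffeomorphisms defined by $\partial_s\Phi^s_\tau=D\Phi^s_\tau\,\beta^s$ and $\Phi^0_\tau=\mathrm{id}$. Then $v\circ\Phi_\tau^s$ and $(\Phi_\tau^s)^*\mu$ solve the pure transport equations. Duhamel's formula therefore gives \eqref{eq:transfer}, with $k=k_1+2$ and $\delta=O(|s|)$. By Proposition~\ref{prop:compare},
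\[
a\big(x,D\Phi_\tau^s(x)^{\mathsf T}\xi\big)\le a\big(\Phi_\tau^s(x),\xi\big)
\]
for all small $s$ of either sign. Equality holds at $s=0$, so the two sides have the same derivative there. This is the Killing equation for $\beta[z_\tau]$.
\end{proof}

We call a field \emph{separated} if
\begin{equation}\label{eq:sep}
Y(z)=\Big(\pi\big[K(x,\nabla u)+\phi(x,m(x))+c[m]\big],\ \dv\big(mK_p(x,\nabla u)\big)\Big),
\end{equation}
where $c$ is regularizing and depends only on $m$. Separated fields are of first order. For a vector field $b(x)$ put
\[
Z_{b,c}(z)=\big(\pi(b\cdot\nabla u+c[m]),\ \dv(mb)\big).
\]

\begin{lemma}\label{lem:bracket}
Let $b$ be Killing, let $c=c[m]$ be regularizing, and write $H=H_1$. Then $W=[X_1,Z_{b,c}]$ is of first order, with transport field
\begin{equation}\label{eq:beta}
\beta[z]=\big(\partial_p\{H,b\cdot p\}\big)(x,\nabla u)+H_{pp}(x,\nabla u)\,\nabla c[m].
\end{equation}
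If $c$ is independent of $m$, then $W$ is separated, with $K=\{H,b\cdot p+c\}$.
\end{lemma}

\begin{proof}
Write $F=F_1$. The operator $b\cdot\nabla$ commutes with $\Delta_a$, so $\dv(\,\cdot\,b)$ commutes with $\Delta_a^*$. In the first component the terms containing $\nabla^2u$ cancel, and we get
\begin{multline*}
W^u=\pi\Big[\{H,b\cdot p\}(x,\nabla u)+H_p\cdot\nabla c[m]-\Delta_ac[m]-c'[m]X_1^m(z)\\
+b\cdot\nabla\big(F(\cdot,m)\big)-F'\dv(mb)\Big].
\end{multline*}
The third and fourth terms are regularizing, and so is the contribution of $F^\circ$ to the last two. The contribution of $f$ is $b\cdot f_x(x,m)-mf_r(x,m)\dv b$, which has the form $\phi(x,m(x))$.

For the second component put $h=H_p(x,\nabla u)$. Since
\[
\dv\big(h\dv(mb)\big)-\dv\big(b\dv(mh)\big)=\dv\big(m((h\cdot\nabla)b-(b\cdot\nabla)h)\big),
\]
we have $W^m=\dv(m\beta)$ with
\[
\beta=(h\cdot\nabla)b-(b\cdot\nabla)h+H_{pp}\nabla(b\cdot\nabla u+c[m]).
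\]
The terms containing $\nabla^2u$ cancel again, and what remains is \eqref{eq:beta}. So $W$ has the form \eqref{eq:first} with $K(x,p,e)=\{H,b\cdot p\}+H_p\cdot e_1+e_2$ and $\mathsf e_1=\nabla c[m]$. If $c'=0$, the regularizing terms depend only on $m$, which gives the last claim.
\end{proof}

\begin{proposition}\label{prop:sep}
Let the field \eqref{eq:sep} be a hidden symmetry. Suppose that $K=0$ or that $\Oo=C^\infty(\T)$. Then
\[
K(x,p)+\phi(x,m(x))+c[m](x)=b(x)\cdot p+c_0(x)+\gamma(m)
\]
for a Killing field $b$, a smooth function $c_0$ and a scalar function $\gamma$. In particular $Y=Z_{b,c_0}$. If $b=0$, then $c_0$ is constant and $Y=0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:local}, $\phi$ depends only on $x$. Suppose that $\Oo=C^\infty(\T)$. By Proposition~\ref{prop:killing} at $z_T$ and Lemma~\ref{lem:branch}, $K_p(x,\nabla g)$ is Killing for a dense set of $g$, and hence for all $g$. If $g$ is supported in a small ball, this field agrees with the Killing field $b=K_p(\cdot,0)$ outside the ball, and therefore everywhere. Since $\nabla g$ can take any value at any given point, $K_p(x,p)=b(x)$. So in both cases, after the functions of $x$ are absorbed into $c$, we have $Y=Z_{b,c}$ with $b$ Killing.

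The bracket $[X_1,Y]$ is a hidden symmetry. By Lemma~\ref{lem:bracket} and Proposition~\ref{prop:killing}, the field \eqref{eq:beta} is Killing at every initial point $z_0=(u_0,m_0)$ of a common branch. Differentiating along the branch, we find that $\beta'[z_0]\zeta(0)$ is Killing for every smooth solution $\zeta$ of \eqref{eq:lin}. By Lemma~\ref{lem:fred} and nondegeneracy, these vectors $\zeta(0)$ are dense in $\X^k$. The Killing fields form a finite-dimensional space, so $\beta'[z_0]$ maps all of $\X^k$ into it. In particular
\[
\beta'[z_0](0,\mu)=H_{pp}(x,\nabla u_0)\,\nabla\big(c'[m_0]\mu\big)
\]
is Killing for every $\mu$ of mean zero. Lemma~\ref{lem:kill}(2) gives $\nabla(c'[m_0]\mu)=0$.

This holds for a dense set of $m_0$, and hence on the whole convex set $\Pp$. So $\nabla c[m]$ is independent of $m$, that is, $c[m]=c_0+\gamma(m)$. If $b=0$, then \eqref{eq:beta} itself reduces to $H_{pp}\nabla c_0$, and Lemma~\ref{lem:kill}(2) shows that $c_0$ is constant.
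\end{proof}

\subsection{Inverse problems using time boundary data}

We first show when the full measurement removes the term $\gamma(m)$.

\begin{lemma}\label{lem:gamma}
Let two solvable games satisfy $a_1=a_2$ and \eqref{eq:class} with $b=0$. Suppose that $\N_1=\N_2$ on a nonempty open set $\Oo$. Then $\gamma=0$ in cases \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main}, and also in case \textup{(iii)} if $\Oo=C^\infty(\T)$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:class} in $m$, in highly oscillatory directions that vanish near some point, shows that $f_1-f_2$ depends only on $x$. So $\gamma(m)=F_2^\circ(0,m)-F_1^\circ(0,m)+\text{const}$. Thus $\gamma$ is continuous on $\Pcal(\T)$ and $\frac{\delta\gamma}{\delta m}(m,\cdot)$ is smooth.

The two games have the same trajectories. If $(u,m)$ is an equilibrium of the first, then $(u+\int_t^T\gamma(m(s))\,ds,\,m)$ is an equilibrium of the second. By Lemma~\ref{lem:uc} it is the only one with the same $g$, $m_0$ and $\nabla u(0)$. Hence
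\begin{equation}\label{eq:gamma1}
\int_0^T\gamma(m(t))\,dt=0\qquad\text{whenever }g\in\Oo .
\end{equation}
So it is enough to prove that $\gamma$ is constant. This is clear in case (ii). For the other cases, consider a point of a common branch with $\theta\in\pi\Oo\times\Pp$. Differentiate \eqref{eq:gamma1} along the branch in the direction $\hat X_1(\theta)$, for which the variation of the trajectory is $\dot z$. This gives
\begin{equation}\label{eq:gamma2}
\gamma(m(T))=\gamma(m(0)).
\end{equation}

\textbf{Case (i).} Monotonicity gives $\int\mu F_1'\mu\ge0$ for $\mu$ of mean zero. The solutions of \eqref{eq:lin} satisfy the Lasry--Lions identity
\begin{equation}\label{eq:LL}
\frac d{dt}\int v\mu=-\int\mu F_1'\mu-\int mH_{pp}\nabla v\cdot\nabla v .
\end{equation}
So $v=0$ whenever $\int v\mu$ vanishes at both ends. The same is true for the system obtained by replacing $F_1'$ by its transpose. By the Fredholm alternative, that system has a smooth solution $(\hat v,\hat\mu)$ with $\hat\mu(0)=0$ and $\hat v(T)=\pi\frac{\delta\gamma}{\delta m}(m(T),\cdot)$.

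For each solution of \eqref{eq:lin}, the quantity $\int(\hat v\mu-v\hat\mu)$ is constant in time. If $\mu(0)=0$, then the derivative of \eqref{eq:gamma2} gives $\int\hat v(T)\mu(T)=0$, and so $\int v(T)\hat\mu(T)=0$. Since $v(T)$ is arbitrary, $\hat\mu(T)=0$. Then $\hat v=0$ by \eqref{eq:LL}, so $\gamma'(m(T))=0$. Differentiating \eqref{eq:gamma2} in $m(0)$ now gives $\gamma'(m(0))=0$. These $m(0)$ are dense in $\Pp$, so $\gamma$ is constant.

\textbf{Case (iii).} Fix $m_0,\bar\rho\in\Pp$ and a smooth function $\varphi\ge0$ that vanishes only at $0$. By Lemma~\ref{lem:branch} there are equilibria $(u_j,m_j)$, $j\in\mathbb N$, of the first game that satisfy \eqref{eq:gamma2}, with $\|u_j(T)-j\varphi\|_\infty\le1$ and $m_j(0)\to m_0$ in $C^\infty$. The function $\rho=(1-t/T)m_j(0)+(t/T)\bar\rho$ solves $\partial_t\rho=\Delta_a^*\rho+\dv(\rho\alpha)$, where $\alpha=\rho^{-1}\nabla\Delta^{-1}(\partial_t\rho-\Delta_a^*\rho)$ is bounded uniformly in $j$. Since $F_1$ is bounded, superlinearity and convexity give respectively
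\begin{align*}
\frac d{dt}\int u_j\rho&=\int(H_1-\alpha\cdot\nabla u_j-F_1)\rho\ge-C,\\
\frac d{dt}\int u_jm_j&=\int(H_1-\partial_pH_1\cdot\nabla u_j-F_1)m_j\le C,
\end{align*}
with $C$ independent of $j$. Hence $\limsup_j\int\varphi\,m_j(T)\le\int\varphi\bar\rho$. The right side can be made arbitrarily small, so $m_j(T)$ converges weakly to the Dirac mass $\delta_0$. By \eqref{eq:gamma2}, $\gamma(m_0)=\gamma(\delta_0)$ for every $m_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
By \eqref{eq:aa}, $a_1=a_2$. So $X_1-X_2$ is a separated hidden symmetry with $K=0$, $\phi=f_2-f_1$ and $c=F_2^\circ-F_1^\circ$. Proposition~\ref{prop:sep} gives (1), and Lemma~\ref{lem:gamma} then gives (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\N_1^\nabla=\N_2^\nabla$. Then $a_1=a_2$, and $Z=X_1-X_2$ is a separated hidden symmetry. By Proposition~\ref{prop:sep}, the left side of \eqref{eq:class} equals $b\cdot p+c(x)+\gamma(m)$, with $b$ Killing and $c$ smooth, and $Z=Z_{b,c}$. Let $\Phi_s$ be the flow of $b$ and put $C_s=\int_0^sc\circ\Phi_\sigma\,d\sigma$. The flow of $Z$ is
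\[
\Psi_s(u,m)=\big(\pi(u\circ\Phi_s+C_s),\ \Phi_s^*m\big).
\]

\textbf{The fields $X_1$ and $Z$ commute.} Write $H=H_1$. By Lemma~\ref{lem:bracket}, $W=[X_1,Z]$ is a separated hidden symmetry. By Proposition~\ref{prop:sep},
\[
\{H,b\cdot p+c\}=\tilde b(x)\cdot p+\tilde c(x)
\]
with $\tilde b$ Killing, and $W=0$ if $\tilde b=0$. The Hamiltonian flow of $b\cdot p+c$ is
\[
\chi_s(x,p)=\Big(\Phi_s(x),\ D\Phi_s(x)^{-\mathsf T}\big(p-\nabla C_s(x)\big)\Big).
\]
By Lemma~\ref{lem:kill}(1), $\Phi_s$ preserves $\tilde b$. Therefore
\[
\frac d{ds}H\circ\chi_s=-(\tilde b\cdot p+\tilde c)\circ\chi_s=-\tilde b(x)\cdot p+(\text{a function of }s\text{ and }x).
\]
Integrate in $s$, differentiate in $p$, and evaluate at $p=0$ and at a critical point $x_s$ of $C_s$. This gives
\[
D\Phi_s(x_s)^{-1}H_p\big(\Phi_s(x_s),0\big)=H_p(x_s,0)-s\,\tilde b(x_s).
\]
The left side is bounded uniformly in $s$, because $\Phi_s$ is an isometry. Letting $s\to\infty$, we see that $\tilde b$ has a zero. By Lemma~\ref{lem:kill}(1), $\tilde b=0$, and so $W=0$. Since $\frac d{ds}(\Psi_s')^{-1}X_1(\Psi_sz)=(\Psi_s')^{-1}W(\Psi_sz)$, we obtain
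\begin{equation}\label{eq:equiv}
X_1\circ\Psi_s=\Psi_s'X_1\qquad(s\in\R).
\end{equation}

\textbf{The flow is periodic.} Let $z$ be a smooth trajectory of the first game. By \eqref{eq:equiv}, $\Psi_{-t}z(t)$ is a trajectory of $X_1-Z=X_2$ starting at $z(0)$. By hypothesis, the second game has a trajectory with end points $z(0)$ and $z(T)$. The two coincide by Lemma~\ref{lem:uc}, so $\Psi_Tz(T)=z(T)$.

Thus $g\circ\Phi_T+C_T-g$ is constant for every $g\in C^\infty(\T)$. Taking $g=0$ shows that $C_T$ is constant. Then $g\circ\Phi_T-g$ is constant, and it is zero because $g\circ\Phi_T$ and $g$ have the same maximum. So $\Phi_T=\mathrm{id}$. Put
\[
\psi=-\frac1T\int_0^Ts\,c\circ\Phi_s\,ds .
\]
Integration by parts gives $c=-b\cdot\nabla\psi+C_T/T$. After adding $C_T/T$ to $\gamma$, we have \eqref{eq:class}. Moreover $C_s=\psi-\psi\circ\Phi_s$ up to a constant, so the first component of \eqref{eq:equiv} is \eqref{eq:res}. Hence $(b,\psi)$ is a resonance.

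\textbf{The converse.} Assume that $a_1=a_2$ and that \eqref{eq:class} holds for a resonance $(b,\psi)$. Then $X_1-X_2=Z_{b,c}$ with $c=-b\cdot\nabla\psi$, and its flow satisfies $\Psi_T=\mathrm{id}$. Condition \eqref{eq:res} is the first component of \eqref{eq:equiv}.

Put $L_z=-\Delta_a+\partial_pH_1(x,\nabla u)\cdot\nabla$. Differentiating \eqref{eq:res} in $w$ shows that $L_{\Psi_sz}(v\circ\Phi_s)-(L_zv)\circ\Phi_s$ is constant for every $v$. This constant is zero when $v$ has small support, and hence for all $v$ by linearity. Since $X_1^m(z)=-L_z^*m$, taking adjoints gives the second component of \eqref{eq:equiv}. So $z(t)\mapsto\Psi_{-t}z(t)$ is a bijection between the smooth trajectories of the two games, and it preserves end points. Thus $\N_1^\nabla=\N_2^\nabla$.

The last assertion of the theorem is Lemma~\ref{lem:gamma}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:master}]
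In \eqref{eq:field}, the choice $h=0$ gives $u(0)$, and varying $h$ then gives $m(T)$. So $\N_1=\N_2$, and Theorem~\ref{thm:main} applies, with $b=\partial_p(H_1-H_2)$. Under (1), $b$ has a zero and vanishes by Lemma~\ref{lem:kill}. Under (2), $b=0$ by definition. Under (3), $\Phi_s=\mathrm{id}$ on a dense subgroup of $\R$, so again $b=0$. By case (i) of Theorem~\ref{thm:main}, $\gamma=0$. The operator $S$ depends only on $a$ and $H-F$, so $S_1=S_2$.
\end{proof}

\subsection{A single terminal cost}

Finally we show that the local part of a monotone cost can be recovered without varying $g$. Oscillating initial perturbations are used for a similar purpose, at a static solution, in the revised version of \cite{LQZ}.

\begin{proposition}\label{prop:single}
Consider two solvable games with $a_j=I$ and $F_j$ monotone. Suppose that $u_1(0)=u_2(0)$ for one terminal cost $g$ and all $m_0\in\Pp$. Then $\partial_rf_1=\partial_rf_2$.
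\end{proposition}

\begin{proof}
The equilibria are unique, and nondegenerate by \eqref{eq:LL}, so they depend smoothly on $m_0$. For $\xi\in2\pi\mathbb Z^n\setminus\{0\}$, solve \eqref{eq:lin} for each game with $v_j(T)=0$ and $\mu_j(0)=e^{i\xi\cdot x}$. By \eqref{eq:est} and the equation for $\mu_j$,
\[
\|v_j\|_{L^2H^{k+3}}+\|\mu_j-e^{-t|\xi|^2+i\xi\cdot x}\|_{L^2H^{k+2}}\le C|\xi|^k .
\]
The difference $v=v_1-v_2$ vanishes at $t=0$ and $t=T$. With $q=\partial_rf_1(x,m_1)-\partial_rf_2(x,m_2)$, it solves
\[
\partial_tv+\Delta v=-q\,e^{-t|\xi|^2+i\xi\cdot x}+h,\qquad \|h\|_{L^2H^{k+2}}\le C|\xi|^k .
\]
Fix $\eta\in2\pi\mathbb Z^n$ and integrate against $e^{-t|\xi+\eta|^2-i(\xi+\eta)\cdot x}$. We obtain
\[
\int_0^Te^{-t(|\xi|^2+|\xi+\eta|^2)}\,\hat q(t,\eta)\,dt=O(|\xi|^{-3}).
\]
Multiplying by $2|\xi|^2$ and letting $|\xi|\to\infty$ gives $\hat q(0,\eta)=0$. So $\partial_r(f_1-f_2)(x,m_0(x))=0$ for all $x$ and all $m_0\in\Pp$.
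\end{proof}

In particular, if both costs are local, they differ by a function of $x$. If moreover $H_1=H_2$ and the games share a static solution, this function is constant, and it vanishes because $u_1(0)=u_2(0)$. For smooth solvable games, this gives the conclusion of \cite[Theorem 5.10]{LQZ} from one arbitrary terminal cost, without analyticity and without the assumption that $H_{pp}$ is independent of $p$.

\end{document}
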